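\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed\medskip}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\newcommand{\F}{\mathcal F}
\newcommand{\Floc}{\mathcal F_{\mathrm{loc}}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{The Price of Adaptivity in Density-Based Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can one algorithm estimate every split level of every density as accurately as a method designed for that density and that split? We answer this question without continuity assumptions, for densities that have a finite split-tree and satisfy a local form of the thickness condition of Steinwart, Sriperumbudur and Thomann. We construct a bandwidth-free algorithm that reports no false splits. With $n$ samples it matches, up to a parametric term, what any method without false splits can achieve with $n\exp(-C\sqrt{\log n})$ samples. This holds at every such density and at all of its splits simultaneously. In every dimension $d\geq2$, the order $\sqrt{\log n}$ of the exponent is optimal. If thickness is not required locally, or if the number of peaks is unbounded, the unavoidable loss becomes a power of $n$.
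\end{abstract}
\textbf{MSC Subject Classification:} \textbf{Primary:} 62H30; \textbf{Secondary:} 62G05, 62G15

\section{Introduction}

In Hartigan's model \cite{Hartigan}, the clusters of a density $h$ are the connected components of its level sets $\{h\geq\rho\}$. As $\rho$ increases, clusters shrink and split, so they form a tree. The statistical task is to recover this tree, and the levels at which it splits, from an i.i.d.\ sample.

One line of work controls the error through the continuity of $h$. It has led to consistent procedures, pruning rules, and minimax rates over H\"older classes \cite{CDKL,WLR}. A second line, developed by Steinwart \cite{Steinwart} and by Steinwart, Sriperumbudur and Thomann \cite{SST}, replaces continuity by geometry. It assumes that the level sets are \emph{thick}, meaning that their bridges and cusps are not too thin. For thickness of order one, the algorithm of \cite{SST} estimates a split level from above at the rate $n^{-\kappa/(2\kappa+d)}$, up to logarithms. The exponent $\kappa$ describes how quickly the two emerging clusters move apart, and the bandwidth can be chosen without knowing it.

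This is adaptivity to one number. The guarantee covers the whole tree only if all splits share the same $\kappa$, see \cite[Section 5]{SST}. Moreover, $\kappa$ does not determine how difficult a split is: below we give a density at which the algorithm of \cite{SST} has error $n^{-1/6}$ although $n^{-1/4}$ is possible. The strongest form of adaptivity would compete with an \emph{oracle}, that is, with the best procedure for the density and the split at hand. The only constraint on the oracle is that it must not report false splits under the other densities of the model. We call the factor by which a single algorithm needs more samples than the oracle the \emph{price of adaptivity}. We show that this price is $\exp(\Theta(\sqrt{\log n}))$. In detail:
\begin{enumerate}
\item[i)] We introduce an algorithm that passes through all bandwidths from fine to coarse. A connection at one bandwidth must run through the set that survived all finer ones. The algorithm needs no information about $h$.

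\item[ii)] For densities with locally thick level sets and a finite split-tree, we prove that whenever the algorithm connects two points, they can be connected by a statistically invisible change of $h$ that preserves both properties. Hence the algorithm matches every oracle that has $n\exp(-C\sqrt{\log n})$ samples (Theorem \ref{thm:main}). It also attains the rate of \cite{SST} at each split with that split's own exponent, and it recovers the tree.

\item[iii)] For $d\geq2$, every procedure without false splits loses a factor $\exp(c\sqrt{\log n})$ against the oracle, already for densities with two peaks (Theorem \ref{thm:lower}). In particular, adaptation up to logarithmic factors is impossible.

\item[iv)] Neither assumption in ii) can be dropped. Under the original, non-local thickness condition the price is at least $n^c$, and the same is true without a bound on the number of peaks.
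\end{enumerate}

Section \ref{sec:prelim} defines the model and the oracle. Section \ref{sec:generic} presents the algorithm and its deterministic analysis, and Section \ref{sec:stat} the statistical guarantees. The lower bounds are stated in Section \ref{sec:lower}, and related work is discussed in Section \ref{sec:comp}. Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Let $X:=[0,1]^d$ and let $\mu$ be the Lebesgue measure. Distances refer to the supremum norm, so the closed ball $B(x,r)$ is a cube of side $2r$. All cubes are closed and axis-parallel. We write $A^{+r}$ for the set of points within distance $r$ of $A$. A \emph{continuum} is a non-empty, compact, connected set. For compact $A$ and $x\in A$ we put
\[
A(x,r):=\text{the connected component of $A\cap B(x,r)$ that contains $x$}.
\]
We use three standard facts. For the first and the last, see \cite[Chapters IV and V]{Nadler}.
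\begin{enumerate}
\item[(C1)] If $C$ is the component of $A$ containing $x$, then $\diam A(x,r)\geq\min\{r,\diam C\}$. This is the boundary bumping theorem.
\item[(C2)] Suppose that finitely many closed sets cover a continuum and that each of them meets it. Then any two points of the continuum are joined by a chain of these sets in which consecutive members intersect. In particular, its diameter is at most the sum of their diameters.
\item[(C3)] The continua in a compact set form a compact space under the Hausdorff metric.
\end{enumerate}

By a \emph{density} we mean an upper semi-continuous $h:X\to[0,\infty]$ with integral one, and $P_h$ denotes its distribution. The level sets $M_\rho:=\{h\geq\rho\}$ are then compact, and $M_0=X$. For $\rho>0$, the components of $M_\rho$ are the \emph{clusters of level $\rho$}. Any two clusters are nested or disjoint. We say that $h$ has \emph{at most $K$ peaks} if there are no $K+1$ pairwise disjoint clusters, that is, if its split-tree has at most $K$ leaves. As in \cite{EBW}, the tree is described by the merge heights
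\[
m_h(x,y):=\sup\{\rho\geq0: x\text{ and }y\text{ lie in one component of }M_\rho\}.
\]
If $x$ and $y$ lie in two disjoint clusters, then $m_h(x,y)$ is the level at which these clusters split.

\begin{definition}\label{def:thick}
Let $\theta\in(0,1]$. A compact set $A$ is \emph{$\theta$-thick} if, for every component $C$ of $A$, every $x\in C$, and every $0<r\leq\diam C$, the set $A\cap B(x,r)$ contains a cube of side $\theta r$. It is \emph{locally $\theta$-thick} if the cube can always be found in $A(x,r)$.

We write $\F(\theta,K)$ for the class of densities with at most $K$ peaks whose level sets are all $\theta$-thick, and $\Floc(\theta,K)$ for those whose level sets are all locally $\theta$-thick. The value $K=\infty$ imposes no restriction on the peaks.
\end{definition}

For large clusters, $\theta$-thickness agrees up to constants with thickness of order $\gamma=1$ in \cite{Steinwart,SST}. It is also known as the corkscrew condition \cite{JK}. For a single small cluster it bounds the ratio of diameter and inradius, as Assumption S of \cite{SST} does. The local version only forbids a thin bridge to borrow its thickness from a nearby part of the level set to which it is not locally attached.

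A continuum $C$ is locally $\theta$-thick if each of its points lies in a convex subset of $C$ that contains a cube of side $\theta\diam C$. To see this, shrink the convex set towards the point. This covers convex clusters of bounded eccentricity, clusters with an interior cone condition, and all clusters in dimension one. Bi-Lipschitz maps of $\mathbb R^d$ change $\theta$ only by a constant factor. Jumps, plateaus, saddle points and arbitrarily narrow gaps are all allowed.

\medskip\noindent{\bf Assumption L.} We have $h\in\Floc(\theta,K)$ for some $\theta\in(0,1]$ and $K<\infty$.\medskip

A comparison with estimators tailored to $h$ needs some constraint, since the constant $m_h(x,y)$ has no error at $h$. We require that the estimator does not separate points that belong together. The algorithms of \cite{Steinwart,SST} are designed to have this property. See \cite{Donoho} for one-sided inference in general.

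\begin{definition}\label{def:oracle}
Fix $x,y\in X$ and a class $\F$ of densities. An estimator $T:X^N\to[0,\infty]$ is \emph{valid on $\F$} if $P_g^N(T\geq m_g(x,y))\geq0.9$ for all $g\in\F$. The \emph{oracle level} at $h$ is
\[
\rho_N(h,\F;x,y):=\inf\bigl\{\rho: P_h^N(T\leq\rho)\geq0.9\text{ for some $T$ that is valid on }\F\bigr\}.
\]
\end{definition}

The estimator in this infimum may depend on $h$, $x$ and $y$ in any way. Thus $\rho_N(h,\F;x,y)-m_h(x,y)$ is the smallest error that a valid estimator can have at this one split.

\section{A Generic Multiscale Algorithm}\label{sec:generic}

Fix an integer $\lambda\geq4$ and a tolerance $\e\in(0,1/2]$. For $j\geq0$, let $\Q_j$ be the grid of cubes of side $\delta_j:=2^{-j}/\lambda$ in $X$, and let $c_Q$ denote the center of a cube $Q$. Let $J$ be the smallest integer with $2^{Jd}\geq\e^{-2}$. Algorithm \ref{alg} works with any estimates $\hat P(Q)\geq0$ that satisfy the uncertainty control
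\begin{equation}\label{uc}
\Bigl|\sqrt{\hat P(Q)}-\sqrt{P_h(Q)}\Bigr|\leq\e,\qquad Q\in\Q_0\cup\dots\cup\Q_{J-1}.
\end{equation}

\begin{algorithm}[ht]
\caption{Level set estimation from fine to coarse scales}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\lambda$, $\e$, the estimates $\hat P(Q)$, and a level $\rho>0$.
\STATE $L^J\gets X$
\FOR{$j=J-1,\dots,0$}
\STATE Select all $Q\in\Q_j$ with $Q\subset L^{j+1}$ and $\sqrt{\hat P(Q)}+\e\geq\sqrt{\rho\,\mu(Q)}$.
\STATE $L^j\gets$ the union of the sets $L^{j+1}(c_Q,2^{-j})$ over all selected $Q$.
\ENDFOR
\STATE \textbf{return} $L_\rho:=L^0$
\end{algorithmic}
\end{algorithm}

The selected cubes play the role of the core points of DBSCAN \cite{EKSX}. They are enlarged only along connections inside the result of the previous round, as in morphological reconstruction \cite{Vincent}. By induction over the rounds, $L_\rho$ decreases in $\rho$, so the components of these sets form a tree. We denote its merge heights by
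\[
\hat m(x,y):=\sup\{\rho>0: x\text{ and }y\text{ lie in one component of }L_\rho\},\qquad\sup\emptyset:=0.
\]
The first result compares $L_\rho$ with the true level sets at all scales simultaneously. It uses the lowered levels
\begin{equation}\label{tj}
t_j:=\bigl(\sqrt\rho-2\e\delta_j^{-d/2}\bigr)_+^2\ \geq\ \rho-4\e\sqrt\rho\,\delta_j^{-d/2}.
\end{equation}

\begin{theorem}\label{thm:sandwich}
Let $h\in\Floc(\theta,\infty)$ and assume \eqref{uc}. Then for all $\rho>0$ we have:
\begin{enumerate}
\item[i)] If $\lambda\geq4/\theta$, then $L_\rho$ contains every cluster of level $\rho$ whose diameter is at least $2/(\theta\lambda)$.
\item[ii)] $L_\rho\subset M_{t_j}^{+2^{1-j}}$ for all $j\geq0$.
\end{enumerate}
\end{theorem}

Part ii) says that each single point of $L_\rho$ is plausible. It does not say that a whole connection is plausible, because an oracle can add up weak evidence from many places along it. The next theorem controls this accumulation and is the core of the paper. For compact $S\subset X$, we measure the effort of raising $h$ to the level $\rho$ on $S$ by
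\[
\cost(S,\rho):=\int_S\bigl(\sqrt\rho-\sqrt h\bigr)_+^2\,d\mu .
\]

\begin{theorem}\label{thm:bridge}
Let Assumption L and \eqref{uc} hold, and let $x$ and $y$ lie in one component of $L_\rho$. Then there is a locally $\theta/(800K)$-thick continuum $S\subset X$ with $x,y\in S$ and
\[
\cost(S,\rho)\leq\lambda^d\e^2\exp\bigl(C_0\sqrt{\log(1/\e)}\bigr),
\]
where $C_0$ depends only on $d$, $\theta$ and $K$.
\end{theorem}

We call such an $S$ a \emph{bridge}. The proof descends through the $J$ scales in steps of $m$. By local thickness, a level set has only boundedly many local components in any window. Therefore each gap in the bridge can be replaced by boundedly many true pieces of a level set and boundedly many smaller gaps. This yields $e^{O(J/m)}$ pieces of cost $\lambda^d\e^2e^{O(m)}$ each, and $m\approx\sqrt J$ balances the two factors.

\section{Statistical Analysis}\label{sec:stat}

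A cheap bridge is an obstacle for every valid estimator, as the following two-point bound shows.

\begin{proposition}\label{prop:lecam}
Let Assumption L hold and put $\F':=\Floc\bigl(\theta/(3200K^2),K+1\bigr)$. If $S\subset X$ is a locally $\theta/(800K)$-thick continuum with $x,y\in S$ and $\cost(S,\rho)\leq1/(16N)$, then
\[
\rho\leq(1+N^{-1/2})\,\rho_N(h,\F';x,y).
\]
\end{proposition}

For the rest of this section, $\hat P$ is the empirical measure of $n$ i.i.d.\ samples from $P_h$, and
\[
\e:=\sqrt{3\log n/n},\qquad\lambda:=\lambda_n.
\]
Here $(\lambda_n)$ is any fixed sequence of integers with $\lambda_n\to\infty$ and $\lambda_n\leq\log n$ for large $n$. Neither $\theta$ nor $K$ is used. Each $L^j$ is a union of faces of the grid $\Q_J$, so Line 4 is a graph search, and for fixed $d$ one level takes $O(\lambda_n^{2d}n)$ operations. Our main result reads as follows.

\begin{theorem}\label{thm:main}
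For all $d$, $\theta$ and $K<\infty$ there are $C$ and $n_0$ with the following property. Let $n\geq n_0$, let $h\in\Floc(\theta,K)$, let $\F'$ be as in Proposition \ref{prop:lecam}, and put
\[
N:=\bigl\lfloor n\exp\bigl(-C\sqrt{\log n}\bigr)\bigr\rfloor .
\]
Then \eqref{uc} holds with probability at least $1-1/n$. On this event,
\begin{equation}\label{main}
m_h(x,y)\ \leq\ \hat m(x,y)\ \leq\ (1+N^{-1/2})\,\rho_N(h,\F';x,y)
\end{equation}
simultaneously for all $x,y\in X$ with $\|x-y\|\geq2/(\theta\lambda_n)$.
\end{theorem}

The class $\F'$ is somewhat larger than $\Floc(\theta,K)$, but it does not depend on $n$. Our algorithm obeys the same constraint as the oracle: by Theorem \ref{thm:sandwich}, for fixed $x\neq y$ and large $n$ the estimator $\hat m(x,y)$ is itself valid on $\F'$.

Theorem \ref{thm:bridge} and Proposition \ref{prop:lecam} also identify what makes a split difficult. Let $b$ be the infimal cost of a bridge between $x$ and $y$ at level $\rho$. With $N<1/(16b)$ samples, no valid estimator separates $x$ and $y$ below the level $\rho/(1+N^{-1/2})$. With $b^{-1-o(1)}$ samples, Algorithm \ref{alg} separates them at level $\rho$.

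The subpolynomial loss in \eqref{main} does not affect the known rates. Each split is estimated according to its own exponent, with logarithmic factors only.

\begin{corollary}\label{cor:rates}
Let Assumption L hold, and let $\rho^*:=m_h(x,y)<\min\{h(x),h(y)\}$. Suppose there are $c>0$ and $\kappa\in(0,\infty]$ such that, for all small $t>0$, the cluster of level $\rho^*+t$ containing $x$ has distance at least $ct^{1/\kappa}$ from the rest of $M_{\rho^*+t}$. Then there is a constant $C$ such that, for large $n$ and on the event \eqref{uc},
\[
0\leq\hat m(x,y)-\rho^*\leq C\Bigl(\frac{\lambda_n^d\log n}{n}\Bigr)^{\frac{\kappa}{2\kappa+d}},
\]
where the exponent is $1/2$ for $\kappa=\infty$.
\end{corollary}

To read off the split-tree, we prune in the spirit of \cite{Steinwart,SST}. We \emph{retain} a component $B$ of $L_\rho$ if $B\cap L_{\rho+1/\lambda}$ contains a cube of side $\lambda^{-1/2}$.

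\begin{corollary}\label{cor:tree}
Let Assumption L hold. On the event \eqref{uc} we have:
\begin{enumerate}
\item[i)] For $n\geq n_0(d,\theta,K)$ and all $\rho>0$, every retained component of $L_\rho$ contains a cluster of level $\rho$. Hence disjoint retained components contain disjoint clusters, and the pruned tree has no false splits.
\item[ii)] Any given pairwise disjoint clusters of positive diameter lie in pairwise disjoint retained components once $n$ is large enough.
\end{enumerate}
\end{corollary}

\section{Lower Bounds on the Price of Adaptivity}\label{sec:lower}

Adaptation usually costs a power of $\log n$, so the factor in Theorem \ref{thm:main} may look like a weakness of the proof. We now show that it is necessary, and that both parts of Assumption L are needed.

\begin{theorem}\label{thm:lower}
Let $d\geq2$ and $\theta_0:=10^{-5}$. There are points $x\neq y$, a constant $c>0$, and in each of the cases
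\begin{enumerate}
\item[i)] $\mathcal H:=\Floc(\theta_0,2)$, numbers $\Lambda_n\geq\exp(c\sqrt{\log n})$,
\item[ii)] $\mathcal H:=\F(\theta_0,2)$, numbers $\Lambda_n\geq n^c$,
\item[iii)] $\mathcal H:=\Floc(\theta_0,\infty)$, numbers $\Lambda_n\geq n^c$,
\end{enumerate}
such that the following holds for all $\theta\in(0,\theta_0]$ and $n\geq n_0(d,\theta)$. For every estimator $T$ that uses $n$ samples and is valid on $\mathcal H$, there is an $h\in\mathcal H$ with $h\leq1/c$ and
\begin{equation}\label{low1}
P_h^n\Bigl(T-m_h(x,y)\geq\frac{\Lambda_n^4}{\sqrt n}\Bigr)\geq0.8,
\end{equation}
although for $N:=\lfloor n/\Lambda_n\rfloor$ we have
\begin{equation}\label{low2}
\rho_N\bigl(h,\F(\theta,\infty);x,y\bigr)-m_h(x,y)\leq\frac{\Lambda_n^3}{\sqrt n}.
\end{equation}
\end{theorem}

The oracle in \eqref{low2} has $\Lambda_n$ times fewer samples than $T$ and is valid on a larger class, yet its error is $\Lambda_n$ times smaller. By case i), no valid estimator satisfies \eqref{main} with $N=n\exp(-o(\sqrt{\log n}))$, even if its error may exceed that bound by a further factor $\exp(o(\sqrt{\log n}))$. Together with Theorem \ref{thm:main}, this determines the price of adaptivity up to the constant in the exponent. In cases i) and ii), the densities in the proof have exactly one split and two peaks well above it, and $m_h(x,y)$ is the split level $\rho^*$ of \cite{SST}.

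\section{Comparisons}\label{sec:comp}

The closest results are those of \cite{Steinwart,SST}. The gain over them can be polynomial at a fixed, simple density. Let $d=2$, write $(\xi,\zeta):=x-(\frac12,\frac12)$, and let $h$ be proportional to
\begin{equation}\label{example}
f(x):=\bigl(1+\min\{\zeta_+,\tfrac14\}\bigr)\,\mathbf 1\{|\xi|\geq\zeta_+^2\}.
\end{equation}
This is a slope divided by a narrow crevasse. Every cluster is a union of at most two convex sets that each contain a square of side $1/4$, so $h\in\Floc(1/4,2)$. The two components of $\{f\geq1+t\}$ have distance $2t^2$, so the separation exponent is exactly $1/2$. By the two-sided bounds in \cite[Section 5]{SST}, their algorithm has error of order $n^{-1/6}$ up to logarithms. In Section \ref{sec:proofs-stat} we show that Algorithm \ref{alg} has error $O((\lambda_n^2\log n/n)^{1/4})$. It detects the crevasse with a small bandwidth and the slope with a large one.

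In other respects \cite{SST} is more general. It allows non-local thickness of any order $\gamma\leq1$, and it bounds the error of the clusters in measure, which we do not study. Case ii) of Theorem \ref{thm:lower} shows that Theorem \ref{thm:main} cannot hold in that generality, even for $\gamma=1$.

The lower bounds in \cite{CDKL,WLR} concern the worst density in a class. Our results do not replace them, since a method that only has to be valid for smooth densities may be faster than our oracle. The confidence sets of \cite{KCBRW} are asymptotic and refer to the tree of the density smoothed at a fixed bandwidth. The method of \cite{EAS} also moves from fine to coarse scales, and it is shown to be rate optimal for a gap between two homogeneous regions.

Benchmarks based on two-point bounds go back to \cite{DL}, and \cite{CLX} uses them to assess valid confidence intervals at each monotone or convex regression function. Definition \ref{def:oracle} follows that idea. For location estimation, \cite{CV} shows that the two-point bound is attainable up to logarithms over mixtures of symmetric log-concave densities, whereas a polynomial loss occurs over symmetric unimodal ones. Clustering under Assumption L lies strictly between these two regimes.

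\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:generic}}

\begin{proofof}{Theorem \ref{thm:sandwich}}
\emph{i).} Let $C$ be such a cluster. We have $C\subset L^J$. Assume $C\subset L^{j+1}$, let $x\in C$, and put $r:=2\delta_j/\theta\leq\diam C$. The set $C(x,r)$ contains a cube of side $2\delta_j$ and hence some $Q\in\Q_j$. Since $Q\subset C\subset L^{j+1}$ and $P_h(Q)\geq\rho\mu(Q)$, this cube is selected. Moreover, $2r\leq\lambda\delta_j=2^{-j}$, so $C(x,r)$ is a connected subset of $L^{j+1}\cap B(c_Q,2^{-j})$ that contains $c_Q$. Hence $x\in L^j$.

\emph{ii).} We may assume $L_\rho\neq\emptyset$. By \eqref{uc}, each selected $Q\in\Q_j$ satisfies $\sqrt{P_h(Q)}\geq\sqrt{\rho\mu(Q)}-2\e$. Thus $P_h(Q)\geq t_j\mu(Q)$, and $Q$ meets $M_{t_j}$. Since some cube of $\Q_0$ is selected, we also obtain
\begin{equation}\label{rhomax}
\rho\leq(1+2\e)^2\lambda^d\leq4\lambda^d.
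\end{equation}
For $j\geq J$ we have $4\e^2\delta_j^{-d}\geq4\lambda^d$, and so $t_j=0$. Put $L^j:=X$ for these $j$. Then $L^0\subset L^1\subset\dots$, and for all $j\geq0$,
\begin{equation}\label{patches}
L^j\text{ is a finite union of continua that have diameter at most $2^{1-j}$ and meet }M_{t_j}.
\end{equation}
Indeed, for $j<J$ take the sets in Line 4, each of which contains its cube $Q$. For $j\geq J$ take the cubes of $\Q_j$. The assertion follows.
\end{proofof}

We call the continua in \eqref{patches} the \emph{patches} of $L^j$. A local component $A(x,r)$ need not be thick itself, but the next lemma shows that it can be enlarged to a set that is.

\begin{lemma}\label{lem:hull}
Let $C$ be a locally $\theta$-thick continuum, $p\in C$, and $R>0$. Then there is a locally $\theta/8$-thick continuum $T$ with $C(p,R)\subset T\subset C\cap B(p,2R)$, and either $T=C$ or $\diam T\geq R$.
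\end{lemma}

\begin{proofof}{Lemma \ref{lem:hull}}
If $\diam C\leq R$, take $T:=C$. Otherwise put
\[
T_0:=\{p\},\qquad T_{k+1}:=\bigcup_{z\in T_k}C(z,2^{-k}R),
\]
and let $T$ be the closure of $\bigcup_kT_k$. This is a continuum with the stated inclusions, and $\diam T\geq R$ by (C1).

Let $0<r\leq\diam T\leq4R$, and choose $k\geq0$ with $r/8<2^{-k}R\leq r/4$. First let $x\in T_l$ for some $l>k$. There are $z_i\in T_i$ for $k\leq i\leq l$ with $z_l=x$ and $z_{i+1}\in C(z_i,2^{-i}R)$. The union of the sets $C(z_i,2^{-i}R)$ over $k\leq i<l$ is a continuum in $T$ that contains $x$. It lies in $B(z_k,2^{1-k}R)\subset B(x,r)$, and its first member contains a cube of side $\theta r/8$.

The sets $T_l$ increase, so every $x\in T$ is a limit of such points. By (C3), the associated continua and cubes converge along a subsequence. The limit is a continuum in $T\cap B(x,r)$ that contains $x$ and a cube of side $\theta r/8$.
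\end{proofof}

\begin{lemma}\label{lem:pack}
Let $A$ be locally $\theta$-thick with at most $K$ components, and let $E\subset A$ satisfy $\diam E\leq R$. Then $E$ is covered by at most $K_1:=K+(3/\theta)^d$ locally $\theta/8$-thick continua $T\subset A$. Each of them lies in $B(p,4R)$ for some $p\in E$, and each is a component of $A$ or has diameter at least $R$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:pack}}
Consider points $p_1,\dots,p_l\in E$ for which the sets $A(p_i,R)$ are pairwise disjoint. Each of these sets is a component of $A$ or contains a cube of side $\theta R$, and all of them lie in one cube of side $3R$. Hence $l\leq K_1$, and we may take the family to be maximal. For every $p\in E$, the set $A(p,R)$ then meets some $A(p_i,R)$. Their union is a continuum in $B(p_i,3R)$, so $p\in A(p_i,3R)$.

It remains to thicken these sets within the stated radius. Since $\|p-p_i\|\leq R$, the union above lies in $B(p_i,2R)$, and so in fact $p\in A(p_i,2R)$. Now apply Lemma \ref{lem:hull} with radius $2R$ to the component of each $p_i$.
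\end{proofof}

\begin{proofof}{Theorem \ref{thm:bridge}}
Let $m:=\lceil\sqrt J\rceil+1$ and $R_i:=4\cdot2^{-im}$. We call a pair $(a,b)$ an \emph{$i$-link} if $a$ and $b$ lie in a continuum $\Gamma\subset L^{im}$ with $\diam\Gamma\leq R_i$. By assumption, $(x,y)$ is a $0$-link.

\step{Step 1: Refining a link.} Let $(a,b)$ be an $i$-link with $i<m$ and continuum $\Gamma$, and put $j:=(i+1)m$. Since $\Gamma\subset L^j$, (C2) gives a chain $\Pi_1,\dots,\Pi_k$ of patches of $L^j$ that meet $\Gamma$, with $a\in\Pi_1$ and $b\in\Pi_k$. Choose $p_l\in\Pi_l\cap M_{t_j}$. The patches have diameter at most $R_{i+1}/2$, so any two consecutive terms of
\[
a,\ p_1,\ \dots,\ p_k,\ b
\]
form an $(i+1)$-link. The set $E:=\{p_1,\dots,p_k\}$ lies in $B(a,2R_i)$ and has diameter at most $2R_i$. We cover it by the continua that Lemma \ref{lem:pack} provides for $A=M_{t_j}$ and $R=2R_i$.

Now we erase loops. Take a covering continuum that contains $p_1$, and let $l$ be the largest index for which it contains $p_l$. If $l<k$, continue in the same way from $p_{l+1}$. No continuum is used twice. We obtain an alternating sequence
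\[
\text{link, continuum, link, \dots, continuum, link}
\]
that leads from $a$ to $b$. It has at most $K_1$ continua, which we call \emph{pieces of stage $i$}, and at most $K_1+1$ links. Each of these is an $(i+1)$-link with at least one endpoint in a piece of stage $i$. Every piece lies in $M_{t_j}\cap B(a,10R_i)$ and has volume at most $(16R_i)^d$. It is a component of $M_{t_j}$ or has diameter at least $R_i$.

\step{Step 2: The bridge and its cost.} Starting from $(x,y)$, we refine all links until only $m$-links remain. We replace each $m$-link by a cube in $X$ of side $R_m\leq1$ that contains both endpoints, and we call this cube a piece of stage $m$. For an $i$-link $e=(a,b)$ in this recursion, let $S_e$ be the union of all pieces that descend from it. By backward induction on $i$,
\begin{equation}\label{Se}
S_e\text{ is a continuum with }a,b\in S_e\subset B(a,10R_i).
\end{equation}
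Here we used $2R_i+10R_{i+1}\leq10R_i$. We define $S:=S_{(x,y)}$.

On a piece of stage $i<m$ we have $(\sqrt\rho-\sqrt h)_+\leq2\e\delta_{(i+1)m}^{-d/2}$. Its cost is therefore at most
\[
4\e^2\bigl(16R_i/\delta_{(i+1)m}\bigr)^d=4\e^2(64\lambda2^m)^d.
\]
By \eqref{rhomax} and $m^2\geq J$, a piece of stage $m$ costs at most $\rho R_m^d\leq4\e^2(4\lambda)^d$. The recursion contains at most $(K_1+1)^i$ $i$-links, and hence at most $2(K_1+1)^m$ pieces in total. Thus
\[
\cost(S,\rho)\leq8\e^2(64\lambda2^m)^d(K_1+1)^m.
\]
Since $J\leq2\log_2(1/\e)+1$, this is the asserted bound.

\step{Step 3: The bridge is locally thick.} Let $p\in S$ and $0<r\leq\diam S$, and put $s:=r/(100K)$. We call a piece \emph{coarse} if its stage $i$ satisfies $R_i\geq s$. Pieces of stage $0$ are coarse.

Every $z\in S$ is joined to a coarse piece by a continuum in $S$ of diameter at most $20s$. This is clear if $z$ lies in a coarse piece. Otherwise, let $i\geq1$ be the first stage with $R_i<s$. Then $z\in S_e$ for some $i$-link $e$. This set meets a piece of stage $i-1$, and its diameter is at most $20s$ by \eqref{Se}.

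Let $\Gamma:=S(p,r/2)$, so that $\diam\Gamma\geq r/2$ by (C1). Suppose that all coarse pieces joined in this way to points of $\Gamma$ have diameter less than $s$. By Step 1 they are then components of level sets. They differ from $M_0=X$, so they are clusters of $h$. The maximal ones among them are pairwise disjoint, and hence there are at most $K$ of those. Their $20s$-neighborhoods cover $\Gamma$, and (C2) gives $r/2\leq41Ks=0.41r$, a contradiction.

Consequently, some $z\in\Gamma$ is joined in this way to a point $z'$ of a piece $T$ with $\diam T\geq s$. Since $r/2+20s+s\leq r$, we have $T(z',s)\subset S(p,r)$. This set contains a cube of side $\theta s/8=\theta r/(800K)$.
\end{proofof}

\subsection{Proofs for Sections \ref{sec:stat} and \ref{sec:comp}}\label{sec:proofs-stat}

We use two standard inequalities. The total variation distance satisfies
\begin{equation}\label{tv}
\mathrm{TV}(P_g^N,P_h^N)\leq\sqrt N\,\|\sqrt g-\sqrt h\|_2.
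\end{equation}
For the empirical measure $\hat P$ of $N$ samples from $P$, a measurable set $A$, and $s>0$, we have
\begin{equation}\label{chernoff}
P^N\Bigl(\bigl|\hat P(A)^{1/2}-P(A)^{1/2}\bigr|>s\Bigr)\leq2e^{-Ns^2}.
\end{equation}
The latter follows from Chernoff's bound, since the Kullback--Leibler divergence between Bernoulli laws with parameters $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$.

\medskip
\begin{proofof}{Proposition \ref{prop:lecam}}
The function $f:=\max\{h,\rho\mathbf 1_S\}$ is upper semi-continuous. Its level sets are $M_t$ for $t>\rho$ and $M_t\cup S$ for $t\leq\rho$. Every cluster of $f$ is a cluster of $h$ or contains $S$, so $f$ has at most $K+1$ peaks.

A cluster $U$ of $f$ that is not a cluster of $h$ is the union of $S$ and at most $K$ clusters of $h$. Let $p\in U$ and $0<r\leq\diam U$. By (C1) and (C2), one of these at most $2K$ continua, say $T$, meets $U(p,r/2)$ in a point $z$ and has diameter at least $r/(4K)$. Then $T(z,r/(4K))\subset U(p,r)$, and this set contains a cube of side $\theta r/(3200K^2)$. With $I:=\int f\,d\mu$, we conclude that $g:=f/I\in\F'$.

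Put $\eta:=1/(4\sqrt N)$. By assumption, $\|\sqrt f-\sqrt h\|_2\leq\eta$. Hence $1\leq\sqrt I\leq1+\eta$ and $\|\sqrt g-\sqrt h\|_2\leq2\eta$, so $\mathrm{TV}(P_g^N,P_h^N)\leq1/2$ by \eqref{tv}. Every estimator that is valid on $\F'$ is therefore at least $m_g(x,y)$ with $P_h^N$-probability at least $0.4$. This gives
\[
\rho_N(h,\F';x,y)\geq m_g(x,y)\geq\rho/I\geq\rho/(1+N^{-1/2}),
\]
as asserted.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}}
There are at most $2\lambda^d\e^{-2}\leq\lambda^dn$ cubes in \eqref{uc}. By \eqref{chernoff}, the condition fails with probability at most $2\lambda^dn^{-2}\leq1/n$ for large $n$. Assume that it holds and that $\lambda\geq4/\theta$.

A cluster containing $x$ and $y$ has diameter at least $2/(\theta\lambda)$, so the first inequality in \eqref{main} follows from Theorem \ref{thm:sandwich}. For the second, let $0<\rho<\hat m(x,y)$. Theorem \ref{thm:bridge} provides a bridge with
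\[
\cost(S,\rho)\leq3(\log n)^{d+1}n^{-1}\exp\bigl(C_0\sqrt{\log n}\bigr)\leq1/(16N),
\]
if $C:=C_0+1$ and $n$ is large. We apply Proposition \ref{prop:lecam} and let $\rho\uparrow\hat m(x,y)$.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:rates}}
The lower bound is part of \eqref{main}. For small $t>0$ put $\rho:=\rho^*+2t$, and let $j\geq0$ be minimal with $2^{2-j}<ct^{1/\kappa}$. By \eqref{tj}, we have $t_j\geq\rho^*+t$ as soon as $t\geq C'\e\lambda^{d/2}t^{-d/(2\kappa)}$ for a suitable constant $C'$. This holds if $t$ is a large multiple of the stated rate. Theorem \ref{thm:sandwich} then gives $L_\rho\subset M_{\rho^*+t}^{+2^{1-j}}$. The latter set is the union of two disjoint closed sets that contain $x$ and $y$, respectively. Hence $\hat m(x,y)\leq\rho$.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:tree}}
\emph{i).} Let $Q\subset B\cap L_{\rho+1/\lambda}$ be a cube of side $\lambda^{-1/2}$, and assume $\sqrt\lambda\geq12K/\theta$. We apply part ii) of Theorem \ref{thm:sandwich} at the level $\rho+1/\lambda$, with $1/(2\lambda)<2^{-j}\leq1/\lambda$. By \eqref{tj}, \eqref{rhomax} and $\lambda\leq\log n$, the lowered level is at least $\rho$ for large $n$. Hence $Q\subset M_\rho^{+2/\lambda}$.

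The concentric cube of half the side is thus covered by the $2/\lambda$-neighborhoods of the at most $K$ clusters of level $\rho$ that meet $Q$. By (C2), one of these clusters has diameter at least $\lambda^{-1/2}/(2K)-4/\lambda\geq2/(\theta\lambda)$. It lies in $L_\rho$ by part i) of Theorem \ref{thm:sandwich}. Since it meets $B$, it lies in $B$.

\emph{ii).} Let $A_i$ be the given clusters and $\rho_i$ their levels. For small $s>0$, let $A_i'\supset A_i$ be the cluster of level $\rho_i-2s$. As $s\downarrow0$, these continua decrease to $A_i$, so we can fix an $s$ for which they are pairwise disjoint. Each $A_i'$ has positive distance from the other $A_l'$ and from the rest of its level set. Fix $j$ such that $2^{2-j}$ is smaller than all these distances.

For large $n$, Theorem \ref{thm:sandwich} gives $A_i\subset L_{\rho_i}$ and $L_{\rho_i-s}\subset M_{\rho_i-2s}^{+2^{1-j}}$. The component of $L_{\rho_i-s}$ that contains $A_i$ therefore lies within distance $2^{1-j}$ of $A_i'$, so these components are pairwise disjoint. They are eventually retained, since $A_i$ contains a cube of fixed size and $1/\lambda\to0$.
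\end{proofof}

\begin{proofof}{the rate for \eqref{example}}
We express levels in terms of $f$, which only changes constants. Let $t:=C\sqrt{\lambda\e}$ with $C$ large, and consider the level $1+t$. It suffices to show that the output of Algorithm \ref{alg} contains no point $p$ of the line $\xi=0$.

If $\zeta\leq t/2$ at $p$, then $f\leq1+5t/8$ on $B(p,t/8)$. For the smallest $j$ with $2^{1-j}\leq t/8$, the lowered level is $1+t-O(\lambda\e/t)>1+5t/8$. If $\zeta>t/2$ at $p$, then $f=0$ on $B(p,t^2/16)$. For the smallest $j$ with $2^{1-j}\leq t^2/16$, the lowered level is at least $1-O(\lambda\e/t^2)>0$. In both cases, part ii) of Theorem \ref{thm:sandwich} excludes $p$.
\end{proofof}

\subsection{Proofs for Section \ref{sec:lower}}

We connect $x$ and $y$ by two routes. One is wide and slightly low. The other is interrupted by many tiny cuts. An oracle knows where the cuts are and sees that their union contains no sample. Any other estimator would need two samples near a single cut, as in the paired mixtures used for uniformity testing \cite{Paninski}.

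The parts between the cuts would be additional peaks, so in cases i) and ii) we attach them to the rest by detours. In case i), each detour must be much larger than the part it serves, since otherwise it would be a cheap way around the cuts. This leaves room for about $\sqrt{\log n}$ generations of cuts.

\medskip
\begin{proofof}{Theorem \ref{thm:lower}}
After an affine change of variables we may take $X=[-2,2]^d$, $x=-e_1$ and $y=e_1$. This multiplies all levels by a constant, which the estimates below absorb. We extend all functions by zero outside $X$ and assume that $n$ is large. Constants $c,C>0$ depend only on $d$, and in Step 4 also on $\theta$.

\step{Step 1: Construction.} We put $\nu:=2^k$ and $\Lambda_n:=\nu^{1/5}$, where
\[
k:=\bigl\lfloor\sqrt{\log_2n/(7d)}\bigr\rfloor,\ \ W:=\nu^4\ \text{ in case i)},\qquad
k:=\bigl\lfloor\log_2n/(6d)\bigr\rfloor,\ \ W:=8\ \text{ otherwise}.
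\]
For $0\leq j\leq k$ we define
\[
w:=(n\nu^{3/4})^{-1/d},\quad r_j:=W^{k-j}w,\quad\ell_j:=\nu^2r_j,\quad
\Delta:=\frac{\nu}{\sqrt n},\quad\Delta_j:=\frac1{\nu\sqrt{nr_j^d}}.
\]
The choice of $k$ ensures $r_0\leq\nu^{-3}$. Since $d\geq2$, we obtain
\begin{equation}\label{deltas}
2\Delta\leq\Delta_0<\dots<\Delta_k=\nu^{-5/8}\qquad\text{and}\qquad\Delta_j\ell_j^{d/2}\geq\Delta.
\end{equation}

The $\nu$ points of $Z:=\{\sum_{j<k}b_jr_je_1:b\in\{0,1\}^k\}$ are called \emph{sites}. They lie on the \emph{axis} $\mathbb Re_1$ and are at least $Ww$ apart. The sites with given $b_0,\dots,b_{j-1}$ form a \emph{block of generation $j$}. Such a block has diameter at most $2r_j$, and two different ones are at least $r_{j-1}/2$ apart.

With $\beta:=1/100$, we define a $1$-Lipschitz function $u$ and the \emph{tube} of a set $E$ by
\[
u(p):=\max\{w,\dist(p,Z)\},\qquad\mathrm{tube}(E):=\bigcup_{q\in E}B(q,\beta u(q)).
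\]
Removing the open $w$-neighborhoods of the sites from the segment $[x,y]$ leaves two \emph{outer} and $\nu-1$ \emph{inner} segments. The inner segment between the two halves of a block of generation $j<k$ is said to have generation $j$. The \emph{pass} is the polygonal path through $x$, $x-e_2$, $y-e_2$, $y$. We have $1/2\leq u\leq1$ on it.

The tubes of the segments avoid the slabs $\{p:|p_1-z_1|<(1-\beta)w\}$, $z\in Z$. At each site $z$, the two adjacent tubes touch the ends of the \emph{box}
\[
z+[-(1-\beta)w,(1-\beta)w]\times[-\beta w,\beta w]^{d-1}.
\]
Its left and right halves are cut out by $p_1\leq z_1$ and $p_1\geq z_1$, and its lower and upper halves by $p_2\leq0$ and $p_2\geq0$. A lower or upper half connects the two tubes, while a left or right half does not.

We now assign heights to sets. The tubes of $\{x\}$ and $\{y\}$ have height $2$, the tubes of the outer segments have height $1$, and the tube of the pass has height $1-\Delta$. The rest depends on the case.
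\begin{enumerate}
\item[i)] Each block of generation $j<k$, with leftmost site $ae_1$, receives a \emph{handle}. This is the polygonal path through
\[
(a+r_j/2)e_1,\quad(a+r_j/2)e_1+\ell_je_2,\quad(a-\ell_j)e_1+\ell_je_2,\quad(a-\ell_j)e_1.
\]
It joins the inner segment of the block to the segment on the left of the block, which is outer or of an earlier generation. The tubes of the inner segments and handles of generation $j$ have height $1-\Delta_j$. Half boxes have height $1-\Delta_{k-1}$.

\item[ii)] The tubes of the inner segments, the half boxes, and the \emph{comb}
\[
G:=B(0,\ell_0)\setminus\bigl\{p:p_2<\ell_0/2\text{ and }|p_1-z_1|<(1-\beta)w\text{ for some }z\in Z\bigr\}
\]
have height $1-\Delta_0$.

\item[iii)] The tubes of the inner segments and the half boxes have height $1$.
\end{enumerate}
Handles and the pass each consist of two \emph{posts} parallel to $e_2$ and one \emph{bar} parallel to $e_1$. In case i),
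\begin{equation}\label{handles}
r_j/4\leq u\leq\ell_j\text{ on a handle of generation $j$, and }u=\ell_j\text{ on its bar}.
\end{equation}
These ranges, and the range of $u$ on the pass, are separated from one another by factors larger than $2$. Two different posts of generation $j$ are at least $\ell_j$ apart. In all cases, no tube and no comb meets the interior of a box.

Each $\omega\in\{0,1\}^Z$ picks one half of every box. Let $f_\omega(p)$ be the largest height of a set containing $p$ when $\omega$ chooses between left and right halves, and let $f_\omega(p):=0$ if there is no such set. Define $\tilde f_\omega$ in the same way with lower and upper halves. Finally, $\bar f_\omega$ arises from $\tilde f_\omega$ by raising the tubes of the inner segments and the chosen half boxes to height $1$. The integrals $I:=\int f_\omega\,d\mu=\int\tilde f_\omega\,d\mu$ and $\bar I:=\int\bar f_\omega\,d\mu$ lie in $[c,C]$ and do not depend on $\omega$. We put
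\[
h_\omega:=f_\omega/I,\qquad\tilde h_\omega:=\tilde f_\omega/I,\qquad g_\omega:=\bar f_\omega/\bar I.
\]
Above the level $1-\Delta$, the pass is absent and $f_\omega$ is cut at every site. In contrast, $\bar f_\omega$ connects $x$ and $y$ at height $1$. Hence
\begin{equation}\label{mergeheights}
m_{h_\omega}(x,y)=(1-\Delta)/I,\qquad m_{g_\omega}(x,y)=1/\bar I.
\end{equation}

\step{Step 2: We have $h_\omega,g_\omega\in\mathcal H$.} In cases i) and ii), every cluster contains $x$ or $y$, so there are at most two peaks. In case i) this follows by induction over the generations, using the handles. In case ii) it holds because the comb is connected and meets the outer tubes.

For the thickness we first note that
\begin{equation}\label{porous}
\text{every continuum of diameter at least $r/2$ contains a point with }u\geq r/40.
\end{equation}
Indeed, put $s:=r/40$. There is nothing to show if $s\leq w$. Otherwise let $j$ be minimal with $r_j\leq8s$. The closed $s$-neighborhoods of the blocks of generation $j$ are pairwise disjoint, cover $\{u<s\}$, and have diameter at most $18s<r/2$. This proves \eqref{porous}.

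Every point $p$ of a tube or half box lies in a cube of side $\beta u(p)$ contained in that set. Let $A$ be any union of tubes and half boxes. Applying (C1) and \eqref{porous} to $A(p,r/2)$ shows that $A$ is locally $\beta/40$-thick. This covers all level sets except the lowest one in case ii).

Let $A$ be that level set, and let $U$ be the union of the tubes of the outer segments and of the pass. It is a locally $\beta/40$-thick continuum with $\diam U=\diam A$. Let $p\in A$ and $r\leq\diam A$. If $\dist(p,U)\leq r/2$, then $U\cap B(p,r)$ contains a cube of side $\beta r/80$. Otherwise $p$ lies in the comb or in a half box, and $r<4\ell_0$. If $r\leq320w$, we use that $p$ lies in a cube of side $\beta w$ contained in $A$, and shrink this cube to side $\beta r/320$. If $r>320w$, we apply \eqref{porous} to a segment of the axis in $B(0,\ell_0)$ that has length $r/8$ and endpoint $p_1e_1$. Changing the first coordinate of $p$ accordingly gives a point $p'$ with $B(p',r/320)\cap B(0,\ell_0)\subset G\cap B(p,r)$. In each case we have found a cube of side at least $\theta_0r$.

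\step{Step 3: Proof of \eqref{low1}.} Consider the uniform mixtures over $\omega$ of $P^n_{h_\omega}$ and of $P^n_{\tilde h_\omega}$. On each box, the averages of $h_\omega$ and of $\tilde h_\omega$ over the two choices agree almost everywhere. The choices at different boxes are independent. Hence the two mixture densities agree almost everywhere on the event that no box contains two samples. Under either mixture, the complement of this event has probability at most $C\nu(nw^d)^2=C\nu^{-1/2}$.

Next we compare $\tilde f_\omega$ with $\bar f_\omega$. In case i), each of the fewer than $2\nu$ raised sets lies in a cube of side $2r_j$ and is raised by at most $\Delta_j$, for some $j$. In case ii), all raised sets lie in one cube of side $4r_0$ and are raised by at most $\Delta_0$. In case iii), nothing changes. Since $\Delta_j^2r_j^d=1/(n\nu^2)$, we get
\[
\bigl\|\bar f_\omega^{1/2}-\tilde f_\omega^{1/2}\bigr\|_2\leq C(n\nu)^{-1/2}.
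\]
Bounds of the same order follow for $|\bar I-I|$ and for $\|g_\omega^{1/2}-\tilde h_\omega^{1/2}\|_2$. By \eqref{tv} and the previous paragraph, the mixtures of $P^n_{h_\omega}$ and of $P^n_{g_\omega}$ have total variation distance at most $C\nu^{-1/2}\leq0.1$.

By \eqref{mergeheights}, a valid $T$ satisfies $P^n_{g_\omega}(T\geq1/\bar I)\geq0.9$ for all $\omega$. Hence $P^n_{h_\omega}(T\geq1/\bar I)\geq0.8$ for some $\omega$. Since
\[
1/\bar I-m_{h_\omega}(x,y)\geq c\Delta=c\Lambda_n^5/\sqrt n,
\]
this proves \eqref{low1} for $h=h_\omega$. It remains to prove \eqref{low2} for every $h_\omega$.

\step{Step 4: The oracle.} Fix $\omega$, and put $\eta:=\sqrt{\nu/n}$ and $V:=\{f_\omega=0\}$. We call a point $p$ \emph{low} if
\[
f_\omega\leq1-\Delta\text{ on }B(p,1/8),\qquad\text{or}\qquad f_\omega\leq1-\Delta_j\text{ on }B(p,\ell_j/8)\text{ for some }j<k.
\]
Every point at distance at least $1/4$ from the axis is low. In Step 5 we prove the following.

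\smallskip\noindent\textbf{Claim.} \emph{Every continuum $\Gamma\subset X$ with $x,y\in\Gamma$ contains a low point, or a point $p$ with $B(p,\beta\nu w)\subset V$, or $\nu$ points $p$ whose balls $B(p,\beta w)$ are pairwise disjoint subsets of $V$.}\smallskip

Put $\bar\rho:=(1-\Delta+\eta)/I$. Let $\mathcal A$ consist of $V$ and all dyadic cubes in $X$ of side at least $\theta w/4$, so that $|\mathcal A|\leq n^2$. Suppose that $g\in\F(\theta,\infty)$ satisfies $m_g(x,y)>\bar\rho$, and let $\Gamma$ be its cluster of level $\bar\rho$ that contains $x$ and $y$. For $p\in\Gamma$ and $s\leq1$, the ball $B(p,s)$ contains a cube of side $\theta s$ on which $g\geq\bar\rho$. That cube contains a dyadic cube of side at least $\theta s/4$.

If $\Gamma$ contains a low point, this observation and \eqref{deltas} give a cube $Q\in\mathcal A$ with $\sqrt{P_g(Q)}-\sqrt{P_{h_\omega}(Q)}\geq c\eta$. In the other two cases of the Claim, we get $P_g(V)\geq c\nu w^d=c\nu^{1/4}/n$, while $P_{h_\omega}(V)=0$. So there is always an $A\in\mathcal A$ with
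\begin{equation}\label{witness}
\sqrt{P_g(A)}-\sqrt{P_{h_\omega}(A)}\geq c\nu^{1/8}/\sqrt n>2\e',\qquad\text{where }\e':=\sqrt{3\log n/N}.
\end{equation}
The last inequality holds because $N=\lfloor n\nu^{-1/5}\rfloor$ and $\nu$ grows faster than every power of $\log n$.

Given $N$ samples, the oracle outputs $\bar\rho$ if $\hat P(A)^{1/2}\leq P_{h_\omega}(A)^{1/2}+\e'$ for all $A\in\mathcal A$, and it outputs $\infty$ otherwise. By \eqref{chernoff}, under $h_\omega$ it outputs $\bar\rho$ with probability at least $1-2/n$. If $m_g(x,y)>\bar\rho$, then by \eqref{chernoff} and \eqref{witness} it outputs $\infty$ with probability at least $1-2n^{-3}$ under $g$. If $m_g(x,y)\leq\bar\rho$, both outputs are at least $m_g(x,y)$. Thus the oracle is valid on $\F(\theta,\infty)$. Since $\bar\rho-m_{h_\omega}(x,y)=\eta/I\leq C\Lambda_n^{5/2}/\sqrt n$, we obtain \eqref{low2}.

\step{Step 5: Proof of the Claim.} Assume that $\Gamma$ has no low point. Let $\Sigma$ be the union of all segments, handles and the pass. At each site $z$, we add $[z-we_1,z]$ or $[z,z+we_1]$ to $\Sigma$, according to whether $\omega$ chooses the left or the right half box. This leaves an open \emph{hole} of length $w$ on the axis, with endpoint $z$. Let $\xi_z$ be the first coordinate of its midpoint.

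We call $p$ \emph{void} if $B(p,\beta u(p))\subset V$. In cases i) and iii), $f_\omega$ vanishes outside $\mathrm{tube}(\Sigma)$. As $u$ is $1$-Lipschitz, we have in these cases
\begin{equation}\label{nonvoid}
p\text{ is not void}\quad\Longrightarrow\quad\|p-q\|\leq3\beta u(q)\text{ for some }q\in\Sigma.
\end{equation}

\emph{Cases ii) and iii).} For every site $z$ there is a $p\in\Gamma$ with $p_1=\xi_z$. The balls $B(p,\beta w)$ are pairwise disjoint, so it suffices to show that they lie in $V$. Since $p$ is not low and $|p_1|\leq3r_0$, we have $\|p\|<1/4$. In particular, $p$ is far from the pass.

In case iii), every $q\in\Sigma$ on the axis satisfies $|q_1-\xi_z|\geq w/2$. Hence $u(q)\leq|q_1-\xi_z|+w/2\leq2\|p-q\|$, and $p$ is void by \eqref{nonvoid}.

In case ii), suppose that $\|p\|>\ell_0/4$. Then $\|p\|$ is the distance of $p$ from the axis, and every $p'\in B(p,\ell_0/8)$ has distance at least $\max\{w,\|p'\|/3\}$ from the axis. A point $p'$ in the tube of a segment has distance at most $2\beta\max\{w,\|p'\|\}$ from it. Hence $f_\omega\leq1-\Delta_0$ on $B(p,\ell_0/8)$, so $p$ is low, which we excluded. Therefore $\|p\|\leq\ell_0/4$. The ball $B(p,\beta w)$ then lies in the slab removed from the comb at $z$ and misses the chosen half box, so it lies in $V$.

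\emph{Case i).} We first show that all points within distance $3\beta u(q)$ of a point $q$ on a bar are low. This is clear for the pass. Let $q$ be on a bar of generation $j$, and let $q'\in\Sigma$ be such that $B(q',\beta u(q'))$ meets $B(q,\ell_j/4)$. Then $\|q-q'\|\leq0.3\ell_j$. So $q'$ is off the axis and satisfies $0.7\ell_j\leq u(q')\leq1.3\ell_j$. By \eqref{handles}, it lies on a handle of generation $j$. Thus $f_\omega\leq1-\Delta_j$ on $B(q,\ell_j/4)$, which gives the assertion.

If $\Gamma$ contains a void point with $u\geq\nu w$, we are done. Assume therefore that all void points of $\Gamma$ lie in the balls $B(z,\nu w)$, $z\in Z$. Since the sites are at least $\nu^4w$ apart, it suffices to show that each of these balls contains a void point of $\Gamma$.

Fix $z$. Remove the bars from $\Sigma$, keeping the closed posts. Let $\Sigma_-$ and $\Sigma_+$ be the parts of the remainder whose first coordinate is below and above $\xi_z$, and put
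\[
U_\pm:=\bigcup_{q\in\Sigma_\pm}B(q,3\beta u(q)).
\]
By \eqref{nonvoid} and the assertion on the bars, every point of $\Gamma$ is void or lies in $U_-\cup U_+$.

The compact sets $U_-$ and $U_+$ are disjoint. Otherwise there are $q\in\Sigma_-$ and $q'\in\Sigma_+$ with $\|q-q'\|\leq0.06v$, where $v:=\max\{u(q),u(q')\}$. The hole at $z$ lies between $q_1$ and $q_1'$. Hence $w\leq0.06v$, and both $q_1$ and $q_1'$ are within $0.06v$ of $z_1$. On the other hand, $u(q),u(q')\geq0.94v>w$, so both points have distance at least $0.94v$ from $z$. They are therefore off the axis and lie on two different posts. By \eqref{handles}, these posts both belong to the pass or both have the same generation. In either case they are at least $v$ apart, a contradiction.

Finally, if $B(q,3\beta u(q))$ meets $B(z',\nu w)$ for a site $z'\neq z$, then $\|q-z'\|\leq2\nu w$. So $q$ and $z'$ lie on the same side of $\xi_z$. Consequently, the compact sets
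\[
U_-\cup\bigcup_{z_1'<z_1}B(z',\nu w)\qquad\text{and}\qquad U_+\cup\bigcup_{z_1'>z_1}B(z',\nu w)
\]
are disjoint. They contain $x$ and $y$, respectively, so they cannot cover the continuum $\Gamma$. A point of $\Gamma$ outside both sets is void and lies in $B(z,\nu w)$. This proves the Claim, and hence the theorem.
\end{proofof}

\end{document}
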